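\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=30truemm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Cov}{\mathrm{Cov}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Existence of an admissible estimator of elementary form
dominating the positive-part James--Stein estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a $p$-variate normal mean, $p\ge3$, with identity covariance and quadratic loss.
We prove that the positive-part James--Stein estimator is strictly dominated by an admissible
estimator whose shrinkage factor is a smooth, positive, elementary function.
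The formula is explicit apart from one polynomial, which is shown to exist but is not computed.
An elementary admissible improvement also exists for every inadmissible spherically symmetric
estimator of bounded risk whose gain over the James--Stein estimator is at most
$O(\|\theta\|^{-2-\varepsilon})$ for some $\varepsilon>0$.
Simpler formulas are ruled out.
No algebraic estimator of bounded risk is admissible, and an admissible improvement of the
James--Stein estimator with a shrinkage factor rational in $\|X\|^2$ and one real exponential
$e^{c\|X\|^2}$ exists if and only if $p$ is even.
For odd $p$ the construction uses a $q$-number whose base depends on its index.
\end{abstract}

\section{Introduction and main results}
\label{sec:intro}
Suppose that $X\sim\mathcal{N}_p(\theta,I_p)$ with $p\ge3$, and that an estimator of $\theta$
is judged by its risk $R(\theta,\hat\theta)=\EE_\theta[\|\hat\theta(X)-\theta\|^2]$.
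Write $w=\|x\|^2$ and $\lambda=\|\theta\|^2$. A spherically symmetric estimator is one of the form
\[
 \hat\theta_\phi(x)=\Bigl(1-\frac{\phi(w)}{w}\Bigr)x .
\]
The inadmissibility of $X$ is due to \cite{Stein-1956}.
The choice $\phi=p-2$ gives the estimator $\hat\theta_{\JS}$ of \cite{James-Stein-1961},
whose risk we denote by $R_{\JS}(\lambda)$.
The choice $\phi(w)=\min(w,p-2)$ gives the positive-part estimator $\hat\theta_{\JS}^+$,
which is better still \citep{Baranchik-1964}.
Admissible estimators are generalized Bayes, and hence analytic \citep{Brown-1971},
so $\hat\theta_{\JS}^+$ is itself inadmissible.

One line of later work looks for simple formulas.
\cite{Shao-Strawderman-1994} gave an explicit, but again inadmissible, improvement of
$\hat\theta_{\JS}^+$.
\cite{MT-2025} found smooth improvements of $\hat\theta_{\JS}$, and \cite{MT-2026} showed that
\begin{equation}\label{qest}
 \frac{x}{[m+1]_{(p-2)/w}},\qquad\text{where}\quad [u]_q=\frac{q^u-1}{q-1},
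\end{equation}
dominates $\hat\theta_{\JS}$ when $m\ge0.95\sqrt{p-2}$.
This $q$-number estimator is elementary and has no threshold.
It is not admissible, because its Jacobian vanishes at the origin,
while the Jacobian of a generalized Bayes estimator is the posterior covariance.

A second line looks for admissibility.
\cite{Kubokawa-1991} proved that the admissible estimator obtained from the prior
$\|\theta\|^{2-p}$ of \cite{Stein-1974} dominates $\hat\theta_{\JS}$.
It is elementary for even $p$ and involves the error function for odd $p$.
It does not dominate $\hat\theta_{\JS}^+$, since at the origin it has the same risk as
$\hat\theta_{\JS}$.
The complete class theorem guarantees that some admissible estimator dominates
$\hat\theta_{\JS}^+$, but gives no formula for it.

In this paper we show that an elementary formula, admissibility, and domination of
$\hat\theta_{\JS}^+$ can be had together in every dimension $p\ge3$.
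Here an elementary function is one built in finitely many steps from algebraic functions,
exponentials and logarithms, with complex constants allowed.
Let $k=\lceil p/2\rceil$ and
\begin{equation}\label{G}
 G(w)=
 \begin{cases}
 1 & \text{for even }p,\\[3pt]
 \displaystyle \sqrt{w}\,(1-e^{-w/4})\,
 \frac{\sinh(\sqrt{\pi w}/2)}{\cosh(\sqrt{\pi w}/2)-\cos(\sqrt{\pi w}/2)} & \text{for odd }p.
 \end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Assume $p\ge3$. There is a real polynomial $Q$ such that
\[
 F(w)=(w-1)G(w)+e^{-w/4}Q(w)
\]
is positive for $w>0$, and the estimator
\begin{equation}\label{main.form}
 \hat\theta(x;F)=\Bigl(1-\frac{2k}{w}+\frac{2F'(w)}{F(w)}\Bigr)x
\end{equation}
has the following properties.
\begin{enumerate}
\item\label{p1} It is admissible. It is generalized Bayes for a positive, real analytic,
spherically symmetric prior density that is asymptotic to $\|\theta\|^{2-p}$ at infinity.
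\item\label{p2} Its shrinkage factor is real analytic and positive on $[0,\infty)$.
\item Its risk is strictly smaller than that of $\hat\theta_{\JS}^+$ at every $\theta$.
\end{enumerate}
\end{theorem}

The second line of \eqref{G} comes from a $q$-number.
A spherically symmetric marginal density is an entire function of $w$, and we need one that
behaves like $w^{1-p/2}$ as $w\to\infty$.
For odd $p$ this calls for an entire substitute for $\sqrt w$.
Tie the base of the $q$-number to its index by setting $q=e^{2\pi iu}$. Then
\[
 [u]_q=\frac{e^{2\pi iu^2}-1}{e^{2\pi iu}-1}
\]
is entire in $u$, because the square of an integer is an integer.
With $u=e^{\pi i/4}\sqrt{w/(8\pi)}$ we have $G(w)=\sqrt w\,\Re([u]_q-[-u]_{1/q})$.
This function is entire in $w$, and it differs from $\sqrt w$ by a rapidly decreasing term
as $w\to\infty$.
The cancellation of poles is classical in number theory, where it occurs in the integrals
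evaluated by Riemann \citep{Siegel-1932} and \cite{Mordell-1933}.

Every rational power $w^s$, $s\ge0$, has such a substitute.
Let $G_s(w)=w^s$ if $s$ is an integer. If $s=j/n$ in lowest terms with $n\ge2$, let
\begin{equation}\label{Gs}
 G_s(w)=(1-e^{-w/4})\sum_{z^n=w}\frac{z^j}{\{1-q_+(z)\}\{1-q_-(z)\}},\qquad
 q_\pm(z)=\exp\Bigl(\pm\frac{2\pi i\,e^{\pm\pi i/(2n)}z}{(8\pi)^{1/n}}\Bigr).
\end{equation}
Theorem \ref{thm:main} is a special case of the next result.

\begin{theorem}\label{thm:general}
Assume $p\ge3$. Let $\gamma\in(0,1]$ be rational, let $\beta>0$, and let $T$ be a bounded
continuous function on $[0,\infty)$ with
\begin{equation}\label{tail}
 \limsup_{\lambda\to\infty}\lambda^{1+\gamma}\{R_{\JS}(\lambda)-T(\lambda)\}<8\beta\gamma^2 .
\end{equation}
Suppose that some estimator has risk strictly smaller than $T(\|\theta\|^2)$ at every $\theta$.
Then there is a real polynomial $Q$ such that
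\begin{equation}\label{Fgen}
 F(w)=G_s(w)-\beta G_{s-\gamma}(w)+e^{-w/4}Q(w),\qquad s=k+1-p/2,
\end{equation}
is positive for $w>0$, and $\hat\theta(x;F)$ has Properties \ref{p1} and \ref{p2} and
risk strictly smaller than $T(\|\theta\|^2)$ at every $\theta$.

In particular, this conclusion holds when $T$ is the risk of an inadmissible
$\hat\theta_\phi$, provided that this risk is bounded and satisfies \eqref{tail}.
\end{theorem}

Condition \eqref{tail} holds for suitable $\beta$ and $\gamma$ whenever the gain over
$\hat\theta_{\JS}$ is at most $O(\lambda^{-1-\varepsilon})$ for some $\varepsilon>0$.
The gain of \eqref{qest} is $O(\lambda^{-1-m})$.
Hence, for every $m>0$, the $q$-number estimator is dominated by an elementary admissible
estimator.

The last theorem shows that two simpler kinds of formula cannot work.

\begin{theorem}\label{thm:negative}
Assume $p\ge3$.
\begin{enumerate}
\item\label{n1} Let $\hat\theta$ be any estimator with bounded risk. Suppose that there are
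nonzero polynomials $P_1,\dots,P_p$ with $P_i(x,\hat\theta_i(x))=0$ for all $i$ and all $x$
in some nonempty open set. Then $\hat\theta$ is inadmissible.
\item\label{n2} Let $p$ be odd, and let $\phi(w)$ be a rational function of $w$ and $e^{cw}$
for some real $c\neq0$. If $\hat\theta_\phi$ dominates $\hat\theta_{\JS}$, then it is
inadmissible.
\end{enumerate}
\end{theorem}

For even $p$, the factor in Theorem \ref{thm:main} is rational in $w$ and $e^{-w/4}$,
so the parity condition in Part \ref{n2} is exact.
Part \ref{n1} is in contrast with the case of unknown variance, where
\cite{Maruyama-Strawderman-2021} found a rational estimator that is admissible and minimax.

The motivation of \cite{MT-2026} was the block James--Stein method, for which they wanted a
rule that does not set whole blocks to zero.
Replacing $\hat\theta_{\JS}^+$ in each block by the estimator of Theorem \ref{thm:main}
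achieves this, and it lowers the total risk at every signal.

Theorems \ref{thm:main} and \ref{thm:general} are existence theorems.
The proof gives neither numerical coefficients for $Q$ nor a bound on its degree.
It does not show that the shrinkage factor is at most one.
Condition \eqref{tail} excludes the estimators of \cite{MT-2025} whose gain has order
$1/(\lambda\log^2\lambda)$.

\section{Proof}
\label{sec:proof}
We first fix an elementary marginal with the required tail.
We then keep its prior outside a ball of radius $L$, and choose the prior inside the ball to be
least favourable. This controls the risk on the ball.
The main step, in Section \ref{sec:decay}, shows that the effect on the risk outside the ball
is smaller than any power of $1/L$. An approximation argument then produces $Q$.

Write $r=\|x\|$ and $\rho=\|\theta\|$. Let $g$ be the $\mathcal N_p(0,I_p)$ density and
$\mathcal S$ the Schwartz space on $\RR^p$.
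A function is rapidly decreasing if it is $O(r^{-N})$ for every $N$.
We regard $T$ and $R_{\JS}$ also as functions of $\theta$.
A prior is a nonzero measure $\mu$ whose marginal $M_\mu=g*\mu$ is finite everywhere.
Its generalized Bayes estimator is
\[
 \delta_\mu(x)=\EE_\mu[\theta\mid x]=x+\nabla\log M_\mu(x).
\]
The letters $c$ and $C$ denote positive constants that may change from line to line, and
\[
 \omega(r)=\frac1{(2+r)\log(2+r)} .
\]

\subsection{An elementary marginal with the right tail}
\label{sec:marginal}
Let $-Q_0$ be the Taylor polynomial of degree $k-1$ of
$e^{w/4}\{G_s(w)-\beta G_{s-\gamma}(w)\}$ at $0$, and put
\[
 f(w)=w^{-k}\{G_s(w)-\beta G_{s-\gamma}(w)+e^{-w/4}Q_0(w)\}.
\]
By Lemma \ref{lem:G} below, $f$ is entire, is real on the real line, and satisfies
\begin{align}
 |f(w)|&\le C(1+|w|)^C(1+e^{-\Re w/4}) && (w\in\CC),\label{f.growth}\\
 f(w)&=w^{1-p/2}(1-\beta w^{-\gamma})+O(\exp(-|w|^c)) && (|w|\to\infty,\ |\arg w|\le\pi/4).
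 \label{f.tail}
\end{align}
By Cauchy's estimates, \eqref{f.tail} may be differentiated any number of times on the
positive axis.

We use the classical inversion formula for Gaussian convolution.
With $Z\sim\mathcal N_p(0,I_p)$, define
\[
 h(\theta)=\EE\Bigl[f\Bigl(\sum_{l=1}^p(\theta_l+iZ_l)^2\Bigr)\Bigr].
\]
The argument of $f$ has real part at least $-\|Z\|^2$.
By \eqref{f.growth}, the integrand is at most $C(1+\rho+\|Z\|)^Ce^{\|Z\|^2/4}$ in modulus.
A similar bound holds locally uniformly for complex $\theta$, so $h$ is analytic.
It is real and spherically symmetric.
Let $Z'$ be an independent copy of $Z$. The law of $Z'+iZ$ is invariant under multiplication
by $e^{it}$, so the mean value property gives
\begin{equation}\label{deconv}
 (g*h)(x)=\EE\Bigl[f\Bigl(\sum_{l=1}^p(x_l+Z_l'+iZ_l)^2\Bigr)\Bigr]=f(\|x\|^2).
\end{equation}
On the event $\|Z\|\le\rho^{1/2}$, the argument of $f$ in the definition of $h$ is
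$\rho^2(1+o(1))$. The complementary event contributes a rapidly decreasing term.
Hence $h(\theta)\sim\rho^{2-p}$ as $\rho\to\infty$.

Call a spherically symmetric prior $\mu$ \emph{regular} if
$M_\mu(x)-f(\|x\|^2)$ belongs to $\mathcal S$.
For a regular prior, $M_\mu\asymp(1+r)^{2-p}$ and $\nabla\log M_\mu$ is bounded.
Fix a smooth, positive, spherically symmetric density $h_0$ that equals $h$ outside a ball.
The prior $\mu_0=h_0(\theta)\rd\theta$ is regular.
Denote its marginal, estimator and risk by $M_0$, $\delta_0$ and $R_0$.

The identity of \cite{Stein-1974} gives
\begin{equation}\label{sure}
 R_{\JS}-R(\theta,\hat\theta_\phi)
 =\EE_\theta\Bigl[4\phi'(W)-\frac{\{p-2-\phi(W)\}^2}{W}\Bigr],\qquad W=\|X\|^2 .
\end{equation}
In our applications the integrand is asymptotic to a nonzero multiple of $w^{-a}(\log w)^{-b}$.
Its expectation is then asymptotic to the same function of $\lambda$, as is seen by splitting
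at $\|X-\theta\|=\rho^{1/2}$.
For $\delta_0$, \eqref{f.tail} gives $p-2-\phi\sim2\beta\gamma w^{-\gamma}$ and
$\phi'\sim2\beta\gamma^2w^{-1-\gamma}$. Therefore
\begin{equation}\label{R0}
 R_{\JS}-R_0\sim8\beta\gamma^2\lambda^{-1-\gamma},\qquad\text{and}\qquad
 T-R_0\ge c\rho^{-4}\quad\text{for large }\rho,
\end{equation}
where the inequality follows from \eqref{tail} and $\gamma\le1$.

\subsection{Adjusting the target}
\label{sec:target}
We now lower $T$ to a target that equals $R_0$ for large $\rho$ and is still strictly attainable.
Let $\delta_1$ be an estimator with risk $R_1<T$.
Let $\delta_2=\hat\theta_\phi$, where $\phi$ is smooth, vanishes near $0$, and equals
$p-2-2/\log w$ for large $w$. This tail is taken from \cite{MT-2025}.
The risk $R_2$ of $\delta_2$ is bounded, and by \eqref{sure},
\begin{equation}\label{R2}
 R_{\JS}-R_2\sim\frac4{\lambda\log^2\lambda}\sim\omega(\rho)^2 .
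\end{equation}
By \eqref{tail}, there is $\rho_1$ such that $T-R_2\ge\omega^2/2$ for $\rho\ge\rho_1$.
Finite risk functions are continuous in this model.
So there are $\varepsilon_0\in(0,1)$ and $c_0\in(0,\varepsilon_0/2]$ with
\[
 (1-\varepsilon_0)(T-R_1)+\varepsilon_0(T-R_2)\ge c_0\omega^2\qquad(\rho\le\rho_1).
\]

Let $\varepsilon>0$. Since $\int_0^\infty\omega=\infty$, there is a compactly supported
Lipschitz function $\eta\ge0$ with $\|\nabla\eta(x)\|\le\varepsilon\omega(r)$ and
$\eta^2\le1-\varepsilon_0$, where equality holds on the ball of radius $\rho_1$. Then
\begin{equation}\label{blend}
 \eta(\theta)^2R_1+\{1-\eta(\theta)^2\}R_2\le T-c_0\omega(\rho)^2\qquad\text{for all }\theta.
\end{equation}
Define $\delta_3=\eta^2\delta_1+(1-\eta^2)\delta_2$, and let $R_3$ be its risk.
Put $\alpha=\eta(X)$, $\alpha_0=\eta(\theta)$, $\Delta=|\alpha-\alpha_0|$,
$v=\delta_1-\delta_2$ and $v_2=\delta_2-\theta$. Then
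\begin{align*}
 &\|\delta_3-\theta\|^2-\alpha_0^2\|\delta_1-\theta\|^2-(1-\alpha_0^2)\|\delta_2-\theta\|^2\\
 &\qquad=(\alpha^4-\alpha_0^2)\|v\|^2+2(\alpha^2-\alpha_0^2)\,v\cdot v_2\\
 &\qquad\le-\varepsilon_0\alpha_0^2\|v\|^2+2(2\alpha_0\Delta+\Delta^2)\|v\|(\|v\|+\|v_2\|)\\
 &\qquad\le(4/\varepsilon_0+2)\,\Delta^2(\|v\|+\|v_2\|)^2 .
\end{align*}
By Parts \ref{weighted} and \ref{slow} of Lemma \ref{lem:basic}, the last line has expectation
at most $C\varepsilon^2\omega(\rho)^2$, with $C$ independent of $\varepsilon$.
By \eqref{blend}, we can fix $\varepsilon$ so small that $R_3<T$ everywhere.

Since $\delta_3=\delta_2$ outside a ball, $R_3-R_2$ is rapidly decreasing.
By \eqref{R0} and \eqref{R2}, $R_3<R_0<T$ for large $\rho$.
The maximum of $R_3$ over the sphere of radius $\rho$ is continuous in $\rho$ and smaller
than $T$. We can therefore choose a continuous, spherically symmetric function $T_1$ and
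constants $\rho_0\ge1$ and $c_1>0$ such that
\begin{equation}\label{T1}
 R_3<T_1\le T-c_1(1+\rho)^{-4}\quad\text{for all }\theta,\qquad
 T_1=R_0\quad\text{for }\rho\ge\rho_0 .
\end{equation}

\subsection{The risk inside a ball}
\label{sec:ball}
The use of a least favourable prior to enforce a bound on the risk goes back to
\cite{Hodges-Lehmann-1952}, and \cite{Kempthorne-1988} applied it to domination.
Here we also give the whole tail of the prior one free coefficient.

Let $L>16\rho_0$, and let $\tau$ be the restriction of $\mu_0$ to $\{\rho>L\}$.
Let $\mathcal C$ be the set of priors $\mu=\nu+A\tau$, where $A\ge0$ and $\nu$ is a finite
spherically symmetric measure on $\{\rho\le L\}$.
If $A>0$, then $\mu/A$ is regular and $\delta_\mu-\delta_0$ is rapidly decreasing.
If $A=0$, then $\delta_\mu$ is bounded and $M_\mu$ is rapidly decreasing. In both cases
\[
 I(\mu)=\int\|\delta_\mu-\delta_0\|^2M_\mu\,\rd x<\infty .
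\]
Let $\psi(\theta)=\max(0,1-\rho)$. For $t\ge0$ and an estimator $\delta$, define
\[
 J_t(\delta,\mu)=\int(R_0-T_1+t\psi)\,\rd\mu+\int\|\delta-\delta_\mu\|^2M_\mu\,\rd x-I(\mu)
 \ \in(-\infty,\infty].
\]
The first integrand is continuous and vanishes for $\rho\ge\rho_0$. Moreover,
\[
 \bigl(\|\delta-\delta_\mu\|^2-\|\delta_0-\delta_\mu\|^2\bigr)M_\mu
 =\int\bigl(\|\delta-\theta\|^2-\|\delta_0-\theta\|^2\bigr)g(x-\theta)\,\mu(\rd\theta).
\]
Hence $J_t$ is additive and positively homogeneous in $\mu$. By Fubini's theorem,
\begin{equation}\label{J.risk}
 J_t(\delta,\mu)=\int\{R(\theta,\delta)-T_1+t\psi\}\,\rd\mu
\end{equation}
if $A=0$ or if $\delta-\delta_0$ is bounded and rapidly decreasing.
Put $\Phi_t(\mu)=J_t(\delta_\mu,\mu)=\min_\delta J_t(\delta,\mu)$.

We claim that $\Phi_0<0$ on $\mathcal C$.
If $A=0$, then $\Phi_0(\mu)\le J_0(\delta_3,\mu)<0$ by \eqref{T1}.
If $A>0$, take the functions $\eta_j\uparrow1$ of Lemma \ref{lem:regular}.
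Since $R(\theta,\delta_\mu)-T_1$ is rapidly decreasing, Part \ref{blyth} of that lemma and
monotone convergence give
\[
 \Phi_0(\mu)=\lim_j\int\{R(\theta,\delta_\mu)-T_1\}\eta_j^2\,\rd\mu
 \le\lim_j\int(R_3-T_1)\eta_j^2\,\rd\mu<0 .
\]

The set of pairs $(\nu,A)$ with $\nu(\RR^p)+A=1$ is weakly compact.
On this set $\Phi_t$ is upper semicontinuous, by Fatou's lemma applied to $I(\mu)$,
so it attains its maximum.
The maximum is Lipschitz in $t$ and negative at $t=0$.
It tends to infinity with $t$, as the point mass at the origin shows.
Choose $t>0$ at which the maximum is zero, and let $\mu=\nu+A\tau$ be a maximizer.
Thus $\Phi_t\le0$ on $\mathcal C$ and $\Phi_t(\mu)=0$.

Let $\mu'\in\mathcal C$ and $\varepsilon>0$, and write
$\delta^\varepsilon=\delta_{\mu+\varepsilon\mu'}$. Then
\[
 0\ge\Phi_t(\mu+\varepsilon\mu')
 =J_t(\delta^\varepsilon,\mu)+\varepsilon J_t(\delta^\varepsilon,\mu')
 \ge\varepsilon J_t(\delta^\varepsilon,\mu').
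\]
As $\varepsilon\to0$, $\delta^\varepsilon\to\delta_\mu$ pointwise, and Fatou's lemma gives
$J_t(\delta_\mu,\mu')\le0$.
Taking for $\mu'$ the uniform distribution on a sphere, we obtain
\begin{equation}\label{inside}
 R(\theta,\delta_\mu)\le T_1-t\psi\le T_1\qquad(\rho\le L).
\end{equation}
Taking $\mu'=\tau$ gives $J_t(\delta_\mu,\tau)\le0$.
This forces $A>0$, because $J_t(\delta,\tau)=\infty$ for bounded $\delta$.
Rescale $\mu$ so that $A=1$.
Since $J_t(\delta_\mu,\nu+\tau)=0$, the first inequality in \eqref{inside} is an equality
$\nu$-almost everywhere, and $J_t(\delta_\mu,\tau)=0$.
With $D(\theta)=R(\theta,\delta_\mu)-R_0$, we have shown that
\begin{equation}\label{kkt}
 D\le0\ \text{ on }\{\rho_0\le\rho\le L\},\qquad
 D=0\ \ \nu\text{-a.e. on this set},\qquad \int D\,\rd\tau=0 .
\end{equation}

\subsection{The decay of $\delta_\mu-\delta_0$}
\label{sec:decay}
Write $M=M_\mu$ and $d=\delta_\mu-\delta_0$. Then $d(x)=u(r)x/r$, where $u$ is the radial
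derivative of $\log(M/M_0)$. Put
\[
 H(\sigma)=\int_{r\ge\sigma}\|d\|^2M_0\,\rd x .
\]
We shall prove that, for every $N$,
\begin{equation}\label{decay}
 H(L/3)=O(L^{-N})\qquad(L\to\infty).
\end{equation}
In this section and the next, $L$ is large and all constants are independent of $L$.

\subsubsection*{Preliminary bounds}
By \eqref{inside} and Part \ref{monotone} of Lemma \ref{lem:basic},
$\|\nabla\log M\|\le C$ for $r\le L$.
By Part \ref{moments}, all posterior moments of $\theta-x$ under $\mu$, and all derivatives
of $\log M$ of positive order, are bounded on $\{r\le L/2\}$.
For $\mu_0$ the same holds on the whole space.

For $r\ge L$ we have $M\ge M_\tau\ge cr^{2-p}$, while $\mu$ has density at most $Cr^{2-p}$
on $\{\rho>r\}$. Hence
\begin{equation}\label{overshoot}
 \EE_\mu[\max(0,\rho-r)\mid x]\le C\qquad(r\ge L).
\end{equation}
It follows that $\|\delta_\mu(x)\|\le r+C$ for all $x$.
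Thus the radial derivative of $\log M$ is bounded above everywhere, and
\begin{equation}\label{M.growth}
 M(x)\le M(x')\,e^{C|r-\sigma|}\qquad\text{for all }x,\text{ if }\|x'\|=\sigma\le L.
\end{equation}

Let $\chi\ge0$ be a bounded function of $\theta$.
Put $\bar\chi(x)=\EE_\mu[\chi\mid x]$ and $V(x)=\Cov_\mu(\chi,\theta\mid x)$, and define
$\bar\chi_0$ and $V_0$ in the same way from $\mu_0$. We have
\[
 D=\EE_\theta[\|d\|^2+2d\cdot(\delta_0-\theta)]
  =\EE_\theta[-\|d\|^2+2d\cdot(\delta_\mu-\theta)].
\]
As $d$ is rapidly decreasing, Fubini's theorem gives
\begin{align}
 \int\chi D\,\rd\mu_0&=\int(\bar\chi_0\|d\|^2-2d\cdot V_0)M_0\,\rd x,\label{id0}\\
 \int\chi D\,\rd\mu&=\int(-\bar\chi\|d\|^2-2d\cdot V)M\,\rd x.\label{id1}
\end{align}

First take $\chi=\eta^2$, where now $0\le\eta\le1$, $\eta=1$ for $L/8\le\rho\le L/2$,
$\eta=0$ unless $L/16\le\rho\le L$, and $\|\nabla\eta\|\le C/L$.
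By \eqref{kkt}, the left side of \eqref{id0} is nonpositive.
The Cauchy--Schwarz inequality gives
\[
 \int\bar\chi_0\|d\|^2M_0\,\rd x\le4\int\frac{\|V_0\|^2}{\bar\chi_0}M_0\,\rd x\le C .
\]
The last step uses Part \ref{eaton} of Lemma \ref{lem:basic} and the moment bounds.
They show that $\|V_0\|^2/\bar\chi_0$ is at most $CL^{-2}$ for $r\le2L$ and at most $Cr^{-3}$
for $r>2L$.
For $L/6\le r\le L/3$ we have $\bar\chi_0\ge1/2$ and $M_0r^{p-1}\asymp L$. Therefore
\begin{equation}\label{apriori}
 H(L/6)-H(L/3)\le C,\qquad \int_{L/6}^{L/3}|u|\,\rd r\le C .
\end{equation}

\subsubsection*{Splitting the region of integration}
Let $\ell=\sqrt L$, and suppose that the interval $K=[\sigma-\ell,\sigma+2\ell]$ is contained
in $[L/6,L/3]$.
Now take $\chi(\theta)=\chi_1((\rho-\sigma)/\ell)$, where $\chi_1$ is a fixed smooth
nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
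The derivatives of $\chi$ of order $j$ are $O(\ell^{-j})$.

By \eqref{kkt}, the left side of \eqref{id0} is nonpositive and that of \eqref{id1} is zero.
In particular, $\int d\cdot V\,M\,\rd x\le0$.
Let $b$ be the value of $M_0/M$ at radius $\sigma$.
Since $\bar\chi_0\ge1/2$ for $r\ge\sigma+2\ell$, we obtain
\begin{equation}\label{flux}
 H(\sigma+2\ell)\le4\int d\cdot(M_0V_0-bMV)\,\rd x .
\end{equation}

Consider first the part of this integral with $r\notin K$. We have
\[
 M\|V\|\le\int|\chi(\theta)-\chi(x)|\,\|\theta-\delta_\mu(x)\|\,g(x-\theta)\,\mu(\rd\theta).
\]
If $r\notin K$ and $\chi(\theta)\ne\chi(x)$, then $\|x-\theta\|\ge\max(\ell,|\rho-\sigma|)$.
Both $\|d(x)\|$ and $\|\theta-\delta_\mu(x)\|$ are then at most $C(L+\|x-\theta\|)$.
Integrating first in $x$, we get
\[
 b\int_{r\notin K}\|d\|\,\|V\|M\,\rd x
 \le CL^2e^{-\ell^2/8}\,b\int e^{-(\rho-\sigma)^2/8}\,\rd\mu\le CL^{p+1}e^{-L/8}.
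\]
The last step holds because, by \eqref{M.growth}, the $b\mu$-measure of the unit ball around
$x$ is at most $CbM(x)\le Ce^{C|r-\sigma|}$.
The term $M_0V_0$ is bounded in the same way.

Now let $r\in K$, and fix an integer $n\ge2$. Constants may depend on $n$.
Taylor expansion of $\chi$ at $x$ gives
\[
 V(x)=\sum_{1\le|\alpha|<n}\frac{\partial^\alpha\chi(x)}{\alpha!}\,
 \Cov_\mu\bigl((\theta-x)^\alpha,\theta-x\mid x\bigr)+O(\ell^{-n}),
\]
and likewise for $V_0$.
By Part \ref{moments} of Lemma \ref{lem:basic}, these covariances are fixed polynomials in the
derivatives of orders $1,\dots,n$ of $\log M$ or $\log M_0$. Those derivatives are bounded, so
\[
 \|V\|\le\frac C\ell,\qquad
 \|V-V_0\|\le\frac C\ell\sum_{j=0}^{n-1}|u^{(j)}(r)|+C\ell^{-n}.
\]
Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the norms of $L^1(K,\rd r)$ and $L^2(K,\rd r)$.
By \eqref{apriori}, $|\log(bM/M_0)|\le\|u\|_1\le C$ on $K$, so that
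$|1-bM/M_0|\le C\|u\|_1$.
The part of \eqref{flux} with $r\in K$ is therefore at most
\begin{equation}\label{zone}
 CL\Bigl(\frac{\|u\|_1^2}\ell+\frac{\|u\|_2}\ell\sum_{j=0}^{n-1}\|u^{(j)}\|_2+\ell^{1-n}\Bigr).
\end{equation}
Here $\|u\|_1^2\le3\ell\|u\|_2^2$. For the middle term we use the standard interpolation
inequality
\[
 \|u^{(j)}\|_2\le C\bigl(\varepsilon^{-j}\|u\|_2+\varepsilon^{n'-j}\|u^{(n')}\|_2\bigr)
 \qquad(j<n',\ 0<\varepsilon\le1),
\]
whose constant depends only on $n'$ for intervals of length at least one.
Take $\varepsilon=\ell^{-1/n}$ and $n'=n^2+n$.
Since $u^{(n')}$ is bounded on $K$, we get
$\|u^{(j)}\|_2\le C(\ell\|u\|_2+\ell^{1/2-n})$ for $j<n$.
Thus \eqref{zone} is at most $CL(\|u\|_2^2+\ell^{1-n})$, and \eqref{flux} becomes
\begin{equation}\label{hole}
 H(\sigma+2\ell)\le C\{H(\sigma-\ell)-H(\sigma+2\ell)\}+CL\ell^{1-n}.
\end{equation}

\subsubsection*{Iteration}
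We apply the hole-filling device of \cite{Widman-1971}. Rearranging \eqref{hole} gives
\[
 H(\sigma+2\ell)\le\frac C{C+1}H(\sigma-\ell)+L\ell^{1-n}.
\]
Place $\lfloor\sqrt L/18\rfloor$ consecutive intervals $K$ in $[L/6,L/3]$.
At the right end of the first, $H$ is bounded, by \eqref{apriori} and \eqref{hole},
provided that $n\ge3$.
Iteration over the others gives $H(L/3)\le Ce^{-c\sqrt L}+CL^{(3-n)/2}$.
Since $n$ is arbitrary, \eqref{decay} follows.

\subsection{The risk outside the ball}
\label{sec:outside}
We first bound the mass of $\nu$.
By \eqref{decay}, there is a point $x$ with $2L\le r\le3L$ and $\|d(x)\|\le1$.
By \eqref{overshoot}, at this point
\[
 r-C\le\|\delta_\mu(x)\|\le\EE_\mu[\rho\mid x]\le r-L\,\frac{M_\nu(x)}{M(x)}+C .
\]
Hence $M_\nu(x)\le M(x)/2$ for large $L$, and so $M_\nu(x)\le M_\tau(x)\le C$.
As $\|x-\theta\|\le4L$ on the support of $\nu$, this gives $\nu(\RR^p)\le Ce^{8L^2}$.

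The signed measure $\mu-\mu_0$ is supported in $\{\rho\le L\}$.
For $r\ge10L$ we therefore have
\[
 |M-M_0|+\|\nabla(M-M_0)\|\le Cr\,e^{8L^2-(r-L)^2/2}\le Ce^{-r^2/4},
\]
and $\|d\|\le Ce^{-r^2/5}$.
For $r\le L/3$ we have $\|d\|\le C$. Splitting the expectation at $r=L/3$ and $r=10L$,
we find for $\rho\ge L$ that
\[
 \EE_\theta\|d\|^2\le Ce^{-c\rho^2}+CL^{p-2}H(L/3)\,e^{-\max(0,\rho-10L)^2/2}\le C\rho^{-10}.
\]
The last step uses \eqref{decay} for $\rho\le20L$, and the Gaussian factor for $\rho>20L$.
Since $R_0$ is bounded,
\[
 |D|\le\EE_\theta\|d\|^2+2(R_0\,\EE_\theta\|d\|^2)^{1/2}\le C\rho^{-5}\qquad(\rho\ge L).
\]
Fix $L$ so large that the right side is at most $(c_1/2)(1+\rho)^{-4}$ for $\rho\ge L$.
Together with \eqref{T1} and \eqref{inside}, this yields
\begin{equation}\label{slack}
 R(\theta,\delta_\mu)\le T-\frac{c_1}2(1+\rho)^{-4}\qquad\text{for all }\theta .
\end{equation}

\subsection{The polynomial $Q$}
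\label{sec:Q}
Let $\zeta$ be a smooth, compactly supported, spherically symmetric function with
$0\le\zeta\le1$ and $\zeta=1$ on $\{\rho\le L\}$. Then $\mu=\zeta\mu+(1-\zeta)\mu_0$.
Let $\kappa_\varepsilon$ be a smooth spherically symmetric probability density supported in
$\{\rho\le\varepsilon\}$, and put
\[
 h_1=\kappa_\varepsilon*(\zeta\mu)+(1-\zeta+\varepsilon\zeta)h_0 .
\]
This density is smooth and positive, and it equals $h$ outside a ball.
Moreover $g*h_1-M\to0$ in $\mathcal S$ as $\varepsilon\to0$.
By Part \ref{stable} of Lemma \ref{lem:regular}, we can fix $\varepsilon$ so that the estimator
obtained from $h_1$ satisfies \eqref{slack} with $c_1/4$ in place of $c_1/2$.

The function $h_1-h$ lies in $\mathcal S$, so its Hermite expansion converges to it in
$\mathcal S$ \citep[Appendix to Section V.3]{Reed-Simon-1980}.
The projection on the Hermite functions of total degree at most $j$ commutes with orthogonal
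transformations. The partial sums therefore have the form $e^{-\lambda/2}P_j(\lambda)$,
with real polynomials $P_j$. Since $h_1\ge c(1+\rho)^{2-p}$, the density
\[
 h_2(\theta)=h(\theta)+e^{-\lambda/2}P_j(\lambda)
\]
is positive everywhere for large $j$.
It is real analytic, regular, and asymptotic to $\rho^{2-p}$.
By Lemma \ref{lem:regular}, its estimator is admissible, and for large $j$ has risk strictly
smaller than $T$ everywhere.

The convolution of $g$ with $e^{-\lambda/2}P_j(\lambda)$ is $e^{-w/4}P(w)$ for a polynomial $P$.
By \eqref{deconv}, the marginal of $h_2$ is
\[
 f(w)+e^{-w/4}P(w)=w^{-k}F(w),
\]
where $F$ is given by \eqref{Fgen} with $Q=Q_0+w^kP$.
Thus $F>0$ on $(0,\infty)$, and the estimator is \eqref{main.form}.
Its factor is analytic on $[0,\infty)$ because the marginal is analytic and positive there.
The factor is positive because the estimator vanishes at the origin and its Jacobian,
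the posterior covariance, is positive definite.

Suppose now that $T$ is the risk of $\hat\theta_\phi$ and that $\delta$ dominates
$\hat\theta_\phi$. The two estimators differ on a set of positive measure, and their average
has risk at most
\[
 T-\tfrac14\EE_\theta\|\delta-\hat\theta_\phi\|^2<T\qquad\text{for every }\theta .
\]
This completes the proof of Theorem \ref{thm:general}.

For Theorem \ref{thm:main}, let $T$ be the risk of the inadmissible estimator
$\hat\theta_{\JS}^+$.
Since $\hat\theta_{\JS}^+=\hat\theta_{\JS}$ outside a ball, $R_{\JS}-T$ is rapidly decreasing,
and \eqref{tail} holds with $\beta=\gamma=1$.
For even $p$ we have $s=1$ and $G_1-G_0=w-1$.
For odd $p$ we have $s=3/2$ and $G_{3/2}-G_{1/2}=(w-1)G_{1/2}$.
With $y=\sqrt{\pi w}/2$ and $q_\pm=q_\pm(\sqrt w)=e^{(-1\pm i)y}$, formula \eqref{Gs} gives
\[
 G_{1/2}(w)=\sqrt w\,(1-e^{-w/4})\frac{1-q_+q_-}{(1-q_+)(1-q_-)}
 =\sqrt w\,(1-e^{-w/4})\frac{\sinh y}{\cosh y-\cos y}=G(w).
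\]
This completes the proof of Theorem \ref{thm:main}.

\subsection{Formulas that cannot be admissible}
\label{sec:negative}
We prove Theorem \ref{thm:negative}, using two results of
\citet[Theorems 3.1.1 and 5.1.1]{Brown-1971}.
First, an admissible estimator equals $x+\nabla\log M$ almost everywhere, where $M$ is the
marginal of a prior. Second, if its risk is also bounded, then
\begin{equation}\label{capacity}
 \inf_\eta\int\|\nabla\eta\|^2M\,\rd x=0,
\end{equation}
where the infimum is over locally Lipschitz $\eta$ with $\eta\ge1$ on the unit ball and
$\eta\to0$ at infinity.
In both parts we suppose that the estimator is admissible and derive a contradiction.
The marginal $M$ extends to an entire function on $\CC^p$.
The risk is bounded, so $\nabla\log M$ is bounded on $\RR^p$ by Part \ref{monotone} of
Lemma \ref{lem:basic}.

[Part \ref{n1}]
By analytic continuation, $P_i(x,x_i+\partial_i\log M)=0$ on $\RR^p$.
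For almost every unit vector $e$, none of the polynomials $P_i(te,y)$ in $(t,y)$ is zero.
For such $e$, the logarithmic derivative of $t\mapsto M(te)$ is algebraic and meromorphic
on $\CC$, hence rational.
Thus $M(te)$ is a polynomial times the exponential of a polynomial.
The logarithmic derivative is real and bounded on $\RR$, so $M(te)=P(t)e^{bt}$ with a
polynomial $P$ and a real $b$.
Therefore $M(te)$ is bounded away from zero on at least one of the two half-lines.
Since $p\ge3$, the integral
\[
 U(e)=\int_1^\infty\frac{\rd t}{t^{p-1}M(te)}
\]
is finite on a set of directions $e$ of positive measure.
The Cauchy--Schwarz inequality along each ray gives
$\int\|\nabla\eta\|^2M\,\rd x\ge\int U(e)^{-1}\rd e>0$, which contradicts \eqref{capacity}.

[Part \ref{n2}]
Here $M(x)=f(w)$, where $f$ now denotes an entire function with $f'/f=-\phi/(2w)$.
Since $|M(x+iy)|\le M(x)e^{\|y\|^2/2}$ and $\log M$ is Lipschitz, $f$ has exponential type.
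It therefore has $O(R)$ zeros in $\{|w|\le R\}$, counted with multiplicity.

Write $f'/f=A(w,e^{cw})/B(w,e^{cw})$ with coprime $A,B\in\CC[w,y]$, and put
$\dot B=\partial_wB+cy\,\partial_yB$.
Recall that two coprime polynomials have finitely many common zeros in $\CC^2$.
With finitely many exceptions, a zero of $B(w,e^{cw})$ is thus a pole of $f'/f$.
It is then a simple zero, and the value of $A/\dot B$ there is a positive integer,
namely the order of vanishing of $f$.

Let $B_1,\dots,B_l$ be the distinct irreducible factors of $B$, omitting $y$ and those that
depend on $w$ alone.
Each $b_i(w)=B_i(w,e^{cw})$ is an exponential polynomial with at least two distinct frequencies.
The number of its zeros in $\{|w|\le R\}$ is therefore at least a positive multiple of $R$
for large $R$ \citep{Langer-1931}.
Comparison with the number of zeros of $f$ shows that $A/\dot B$ takes some integer value $n_i$
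at infinitely many zeros of $b_i$.
Hence $B_i$ divides $A-n_i\dot B$, and $f$ vanishes to order $n_i$ at all but finitely many
zeros of $b_i$.

It follows that $f/\prod_ib_i^{n_i}$ has finitely many zeros and poles.
By Hadamard's theorem, it is a rational function times $e^{aw}$ for some $a\in\CC$. Consequently
\[
 f(w)=a_0\,w^je^{a_1w}\{1+O(1/|w|)\}\qquad(|w|\to\infty,\ |\arg w|\le\pi/4),
\]
with $a_0\neq0$ and an integer $j$.
As $\|\nabla\log M\|=2r|f'/f|$ is bounded, $a_1=0$.
Thus $\phi=-2j+O(1/w)$ and $\phi'=O(1/w^2)$.
Since $p$ is odd, \eqref{sure} gives
\[
 \lambda\{R_{\JS}-R(\theta,\hat\theta_\phi)\}\to-(p-2+2j)^2<0 .
\]
This contradicts the domination of $\hat\theta_{\JS}$, and completes the proof of
Theorem \ref{thm:negative}.

\subsection{Lemmas}
\begin{lemma}\label{lem:G}
For rational $s\ge0$, the function $G_s$ is entire and real on the real line. It satisfies
$|G_s(w)|\le C(1+|w|)^C(1+e^{-\Re w/4})$ on $\CC$, and
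$G_s(w)=w^s+O(\exp(-|w|^c))$ as $|w|\to\infty$ with $|\arg w|\le\pi/4$.
\end{lemma}
\begin{proof}
We may assume that $s=j/n$ with $j\ge1$ and $n\ge2$. Put
\[
 E(z)=\frac{z^j(1-e^{-z^n/4})}{\{1-q_+(z)\}\{1-q_-(z)\}} .
\]
The zeros of $1-q_\pm$ are the points $z=l(8\pi)^{1/n}e^{\mp\pi i/(2n)}$, $l\in\mathbb Z$.
They are simple, and the two families meet only at the origin.
At these points $z^n/4=\mp2\pi i\,l^n$, so the numerator vanishes.
At the origin it vanishes to order $j+n\ge3$. Hence $E$ is entire.
So is $G_s(w)=\sum_{z^n=w}E(z)$, since only powers of $z^n$ survive in the sum.
The relation $\overline{q_+(\bar z)}=q_-(z)$ shows that the Taylor coefficients are real.

Around each zero $z_0$ of the denominator, remove a disc of radius $c(1+|z_0|)^{1-n}$,
with $c$ so small that the discs are disjoint.
Outside the discs, $|1-q_\pm(z)|^{-1}\le C(1+|z|)^{n-1}$.
On each disc, $z^n$ varies by a bounded amount.
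The maximum principle now gives $|E(z)|\le C(1+|z|)^C(1+e^{-\Re z^n/4})$ on $\CC$,
which proves the first estimate.

For $z=|z|e^{i\vartheta}$ with $|\vartheta|\le\pi$, we have
\[
 |q_\pm(z)|=\exp\Bigl\{-\frac{2\pi|z|}{(8\pi)^{1/n}}\sin\Bigl(\frac\pi{2n}\pm\vartheta\Bigr)\Bigr\}.
\]
If $z^n=w$ and $|\arg w|\le\pi/4$, then $\pi/(2n)\pm\vartheta$ is at distance at least
$\pi/(4n)$ from $\pi\mathbb Z$.
So each of $q_\pm(z)$ is either exponentially small or exponentially large in $|z|$.
For the principal root both are small.
For every other root, $|\vartheta|\ge7\pi/(4n)$, and at least one of them is large.
This proves the second estimate.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $\mu$ be a prior with marginal $M$.
\begin{enumerate}
\item\label{monotone} For every $x$, $\|\nabla\log M(x)\|^2\le2\pi p\,R(x,\delta_\mu)$.
\item\label{moments} A posterior moment of $\theta-x$ of order $n$ is a fixed polynomial in
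the derivatives of $\log M$ at $x$ of orders $1,\dots,n$.
If $\|\nabla\log M\|\le C_0$ on the unit ball around $x$, then these derivatives and
$\EE_\mu[\|\theta-x\|^n\mid x]$ are bounded in terms of $C_0$, $n$ and $p$.
\item\label{eaton} If $\eta$ is bounded and $\theta,\theta'$ are independent draws from the
posterior, then
\[
 \|\Cov_\mu(\eta^2,\theta\mid x)\|^2\le\EE_\mu[\eta^2\mid x]\;
 \EE_\mu\bigl[\{\eta(\theta)-\eta(\theta')\}^2\|\theta-\theta'\|^2\mid x\bigr].
\]
\item\label{weighted} If an estimator $\delta$ has bounded risk, then
$\EE_\theta[(1+\|X-\theta\|)^6\|\delta-\theta\|^2]$ is bounded.
\item\label{slow} If $\eta$ is Lipschitz with $\|\nabla\eta(z)\|\le\omega(\|z\|)$ almost
everywhere, then $|\eta(y)-\eta(x)|\le C\omega(\|x\|)(1+\|y-x\|)^3$, with an absolute
constant $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
[Part \ref{monotone}]
As $\delta_\mu$ is the gradient of a convex function,
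$\{\delta_\mu(x)-x\}\cdot z\le\{\delta_\mu(x+z)-x\}\cdot z$.
Take positive parts and integrate against $g(z)$. This gives
$\|\delta_\mu(x)-x\|/\sqrt{2\pi}\le\{p\,R(x,\delta_\mu)\}^{1/2}$.

[Part \ref{moments}]
We have $\EE_\mu[e^{t\cdot(\theta-x)}\mid x]=e^{\|t\|^2/2}M(x+t)/M(x)$.
The posterior cumulants of $\theta-x$ are therefore the derivatives of $\log M$, with the
identity matrix added at order two.
Under the stated bound, the moment generating function is at most $e^{1/2+C_0}$ for
$\|t\|\le1$. This bounds the absolute moments, and hence the cumulants.

[Part \ref{eaton}]
The covariance is half the expectation of
$\{\eta(\theta)+\eta(\theta')\}\{\eta(\theta)-\eta(\theta')\}(\theta-\theta')$.
Apply the Cauchy--Schwarz inequality. This argument is due to \cite{Eaton-1992}.

[Part \ref{weighted}]
Use $(1+\|z\|)^6g(z)\le C\sum_{i=1}^p\{g(z-e_i)+g(z+e_i)\}$, where the $e_i$ are the
coordinate vectors, and the bound on the risk at $\theta\pm e_i$.

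[Part \ref{slow}]
This follows from $\omega(\|z\|)\le C\omega(\|x\|)(1+\|z-x\|)^2$.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $\mu$ be a regular prior, and let $\eta_j(\theta)=\max\{0,1-\log(2+\rho)/j\}$.
\begin{enumerate}
\item\label{stable} If $\mu_j$ are regular priors and $M_{\mu_j}-M_\mu\to0$ in $\mathcal S$, then
\[
 \sup_\theta\,(1+\rho)^4|R(\theta,\delta_{\mu_j})-R(\theta,\delta_\mu)|\to0 .
\]
\item\label{blyth} For every estimator $\delta$,
\[
 \limsup_{j\to\infty}\int\{R(\theta,\delta_\mu)-R(\theta,\delta)\}\eta_j^2\,\rd\mu\le0 .
\]
Moreover, $\delta_\mu$ is admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
[Part \ref{stable}]
By Stein's identity, the risk of $x+\nabla\log M$ is
\[
 p+\EE_\theta\Bigl[\frac{2\nabla^2M}{M}-\frac{\|\nabla M\|^2}{M^2}\Bigr],
\]
where $\nabla^2$ is the Laplacian.
We have $M_\mu\ge c(1+r)^{2-p}$, and the derivatives of $M_\mu$ are bounded.
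The integrands for $\mu_j$ and $\mu$ therefore differ by at most $o(1)(1+r)^{-4}$, uniformly
in $x$. Finally, $\EE_\theta(1+\|X\|)^{-4}\le C(1+\rho)^{-4}$.

[Part \ref{blyth}]
We use the method of \cite{Blyth-1951}, with a logarithmic sequence as in
\cite{Brown-Hwang-1982}.
For large $j$, let $M_j$ and $\delta_j$ be the marginal and the Bayes estimator of the finite
measure $\eta_j^2\mu$. Then
\begin{equation}\label{blyth.id}
 \int\{R(\theta,\delta_\mu)-R(\theta,\delta)\}\eta_j^2\,\rd\mu
 =\int\|\delta_\mu-\delta_j\|^2M_j\,\rd x-\int\|\delta-\delta_j\|^2M_j\,\rd x .
\end{equation}
By Part \ref{eaton} of Lemma \ref{lem:basic}, the first term on the right is
\[
 \int\frac{\|\Cov_\mu(\eta_j^2,\theta\mid x)\|^2}{\EE_\mu[\eta_j^2\mid x]}M_\mu\,\rd x
 \le\int\EE_\mu\bigl[\{\eta_j(\theta)-\eta_j(\theta')\}^2\|\theta-\theta'\|^2\mid x\bigr]
 M_\mu\,\rd x .
\]
We have $\eta_j\uparrow1$ and $\|\nabla\eta_j\|\le\omega$.
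By Part \ref{slow} of Lemma \ref{lem:basic}, the quantity in square brackets is at most
$C\omega(r)^2(1+\|\theta-x\|+\|\theta'-x\|)^8$.
The posterior moments are bounded by Part \ref{moments}, and
$\int\omega(r)^2M_\mu\,\rd x<\infty$.
By dominated convergence the first term in \eqref{blyth.id} tends to zero, which proves the
inequality.

If $R(\theta,\delta)\le R(\theta,\delta_\mu)$ for all $\theta$, then \eqref{blyth.id} shows
that $\int\|\delta-\delta_j\|^2M_j\,\rd x\to0$.
Since $\delta_j\to\delta_\mu$ and $M_j\to M_\mu$ pointwise, Fatou's lemma gives
$\delta=\delta_\mu$ almost everywhere. Hence $\delta_\mu$ is admissible.
\end{proof}

\end{document}
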